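\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[UKenglish]{babel}
\usepackage{times}
\usepackage{hyperref}

\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\sys}[1]{\mathbf{#1}}
\newcommand{\ax}[1]{\mathrm{#1}}
\newcommand{\lr}[1]{\langle #1 \rangle}
\newcommand{\lra}{\leftrightarrow}
\newcommand{\eps}{\varepsilon}
\renewcommand{\phi}{\varphi}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Contingency logics without finite axiomatizations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article shows that the contingency logic of a finitely axiomatizable modal logic need not be finitely axiomatizable. The main result is a dichotomy. Extend the least monotone logic $\sys{M}$ by implications between positive formulas, all provable in the monotone logic $\sys{MD45}$. If they are provable in $\sys{MD}$, the contingency logic does not change; otherwise it cannot be axiomatized with finitely many variables. We use this to determine which extensions of $\sys{M}$ by the axioms C, N, Z, D, T, B, 4, 5 have a finitely axiomatizable contingency logic. For $\sys{M4}$, which does not, we obtain an infinite axiomatization by iterating a function of Kuhn's. We also show that the normal logic of convergent frames has no finitely axiomatizable contingency logic, and that it is undecidable whether a finitely axiomatized normal logic has one.
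\end{abstract}

\noindent Keywords: contingency logic, neighborhood semantics, finite axiomatizability, monotone logic, introspection

\section{Introduction}

A proposition is noncontingent if it or its negation is necessary. Every modal logic $\sys{L}$ thus determines a contingency logic $\sys{L}^\Delta$, consisting of the theorems of $\sys{L}$ that can be written with the noncontingency operator $\Delta$ as the only modality. When necessity implies truth, it is definable from $\Delta$, and axioms for $\sys{L}$ can be translated into axioms for $\sys{L}^\Delta$~\cite{MR66}. In general there is no such translation, and the axioms have had to be found case by case. This was done for $\sys{K}$ by Humberstone~\cite{Hum95}, with finitely many axioms for $\sys{K}$ and $\sys{K4}$ by Kuhn~\cite{Kuhn95}, and for other familiar normal logics in~\cite{Zol99,FWD15,Fan20}. Recent work offers general methods of axiomatization~\cite{Fan25,DY26}, and labelled sequent calculi for a large family of Kripke frame conditions~\cite{SWZ26}.

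Below $\sys{K}$, one uses the neighborhood semantics of~\cite{FvD15}. Fan~\cite{Fan19} carried Kuhn's canonical function $\lambda$ over to this semantics and found finite axiomatizations for the contingency logics of the least monotone logic $\sys{M}$ and of its extensions by the axioms C and N. He also pointed out that an axiomatization of $\sys{L}$ does not translate into one of $\sys{L}^\Delta$. This suggests a question: \emph{if $\sys{L}$ is finitely axiomatizable, does $\sys{L}^\Delta$ have a finite axiomatization at all?} An obvious test case is $\sys{M4}$, since the function $\lambda$ handles both $\sys{K4}$ and $\sys{M}$. As far as we know, no counterexample has been given before.

The answer is negative for $\sys{M4}$, and the failure is systematic. Suppose that we add to $\sys{M}$ implications between positive formulas, all of them theorems of $\sys{MD45}$, the monotone logic with consistency and both introspection axioms. We prove that either the contingency logic stays the same, or it is no longer axiomatizable with finitely many variables. The first case occurs exactly when the new axioms are theorems of $\sys{MD}$ (Thm.~\ref{thm.dichotomy}). Together with some positive results, this settles finite axiomatizability for the contingency logics of all extensions of $\sys{M}$ by C, N, Z, D, T, B, 4 and 5 (Thm.~\ref{thm.classification}).

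We proceed as follows. Section~\ref{sec.prel} fixes notation and recalls what we need from~\cite{Fan19}. Section~\ref{sec.finite} treats the systems that have a finite axiomatization, and Section~\ref{sec.infinite} proves the negative results. In Section~\ref{sec.m4} we iterate Kuhn's function to axiomatize $\sys{M4}^\Delta$ and $\sys{MN4}^\Delta$. Section~\ref{sec.normal} turns to normal logics, where we give a counterexample and prove undecidability. Section~\ref{sec.concl} lists open problems.

\section{Preliminaries}\label{sec.prel}

The languages $\mathcal{L}(\Box)$ and $\mathcal{L}(\Delta)$ are built from a countably infinite set of propositional variables by the Boolean connectives and $\Box$ or $\Delta$, respectively. We write $\Diamond$ for $\neg\Box\neg$ and $\nabla$ for $\neg\Delta$. When we reason in $\mathcal{L}(\Box)$, we treat $\Delta\phi$ as an abbreviation of $\Box\phi\vee\Box\neg\phi$.

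A \emph{$\Box$-logic} is a subset of $\mathcal{L}(\Box)$ that contains all tautologies and is closed under modus ponens, uniform substitution, and the rule RE: from $\phi\lra\psi$ infer $\Box\phi\lra\Box\psi$. The least one is $\sys{E}$, and $\sys{L}+\Gamma$ is the least one including $\sys{L}$ and $\Gamma$. We use the following axioms.
\[
\begin{array}{llcll}
\ax{M}&\Box(p\land q)\to\Box p\land\Box q&&\ax{T}&\Box p\to p\\
\ax{C}&\Box p\land\Box q\to\Box(p\land q)&&\ax{B}&p\to\Box\Diamond p\\
\ax{N}&\Box\top&&4&\Box p\to\Box\Box p\\
\ax{Z}&\Box p\to\Box\neg p&&5&\Diamond p\to\Box\Diamond p\\
\ax{D}&\Box p\to\Diamond p&&\ax{G}&\Diamond\Box p\to\Box\Diamond p
\end{array}
\]
Put $\sys{M}=\sys{E}+\ax{M}$, $\sys{R}=\sys{M}+\ax{C}$ and $\sys{K}=\sys{R}+\ax{N}$. Further axioms are indicated by juxtaposition, so that $\sys{MD45}=\sys{M}+\{\ax{D},4,5\}$. Extensions of $\sys{M}$ are \emph{monotone}, and extensions of $\sys{K}$ are \emph{normal}. Note that $\sys{M5}$ contains N, because it proves $\neg\Box\top\to\Box\neg\Box\top$ and hence $\neg\Box\top\to\Box\top$. We often use three theorems of $\sys{M}$:
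\begin{equation}\label{eq.basic}
\Box\phi\to\Delta(\phi\vee\psi),\qquad
\nabla(\phi\land\psi)\to\Diamond\phi,\qquad
\Delta\phi\land\Diamond\phi\to\Box\phi.
\end{equation}

A \emph{$\Delta$-logic} is defined like a $\Box$-logic, with $\Delta$ in place of $\Box$, and must also contain $\Delta p\lra\Delta\neg p$. The least one is denoted $\sys{E}^\Delta$. For a $\Box$-logic $\sys{L}$, the set $\sys{L}^\Delta$ of $\mathcal{L}(\Delta)$-formulas provable in $\sys{L}$ is a $\Delta$-logic; for $\sys{L}=\sys{E}$ the two notations agree~\cite{FvD15}. A $\Delta$-logic is \emph{finitely axiomatizable} if it equals $\sys{E}^\Delta+\Gamma$ for a finite $\Gamma$. It is \emph{axiomatizable with finitely many variables} if this holds for some $\Gamma$, possibly infinite, in which only finitely many variables occur.

A \emph{frame} is a pair $\lr{S,N}$ with $S\neq\emptyset$ and $N:S\to\mathcal{P}(\mathcal{P}(S))$. A \emph{model} $\M$ adds a valuation $V$, and $\phi^\M$ is the truth set of $\phi$. For $X\subseteq S$ let $\Box X=\{s\mid X\in N(s)\}$; this operation interprets $\Box$. Call $X$ \emph{contingent at $s$} if neither $X$ nor $S\setminus X$ belongs to $N(s)$. Thus $\Delta\phi$ is true at $s$ iff $\phi^\M$ is not contingent at $s$. The $\mathcal{L}(\Delta)$-formulas valid in a frame form a $\Delta$-logic. A Kripke frame $\lr{S,R}$ is identified with the frame where $N(s)=\{X\mid R(s)\subseteq X\}$.

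\begin{definition}[Frame properties]
The following conditions, for all $s$, $X$ and $X'$, correspond to M, C, N, D, 4 and 5, respectively.
\[
\begin{array}{ll}
(m)&\text{if }X\in N(s)\text{ and }X\subseteq X'\subseteq S,\text{ then }X'\in N(s)\\
(c)&\text{if }X,X'\in N(s),\text{ then }X\cap X'\in N(s)\\
(n)&S\in N(s)\\
(d)&\text{if }X\in N(s),\text{ then }S\setminus X\notin N(s)\\
(4)&\text{if }X\in N(s),\text{ then }\Box X\in N(s)\\
(5)&\text{if }X\notin N(s),\text{ then }S\setminus\Box X\in N(s)
\end{array}
\]
\end{definition}

The logic $\sys{MD}$ is complete for $(md)$-frames. Indeed, by M and D, the supplementation of its smallest canonical model~\cite[Chap.~9]{Che80} has no two disjoint neighborhoods at any state.

On the side of $\Delta$, the relevant axioms are these.
\[
\begin{array}{ll}
\Delta\ax{M}&\Delta p\to\Delta(p\vee q)\vee\Delta(\neg p\vee r)\\
\Delta\ax{C}&\Delta p\land\Delta q\to\Delta(p\land q)\\
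\Delta\ax{N}&\Delta\top\\
\Delta4&\nabla r\land\Delta(p\vee r)\land\Delta(p\vee\neg r)\to\Delta(\Delta(p\vee q)\vee q')
\end{array}
\]

\begin{fact}[\cite{Fan19}]\label{fact.fan}
Each logic below has the stated axiomatization and is sound and complete for the stated frames.
\[
\begin{array}{|l|l|}
\hline
\sys{M}^\Delta=\sys{E}^\Delta+\Delta\ax{M}&(m)\\
\sys{MN}^\Delta=\sys{M}^\Delta+\Delta\ax{N}&(mn)\\
\sys{R}^\Delta=\sys{M}^\Delta+\Delta\ax{C}&(mc)\\
\sys{K}^\Delta=\sys{R}^\Delta+\Delta\ax{N}&(mcn)\\
\hline
\end{array}
\]
\end{fact}

Given a $\Delta$-logic, $|\phi|$ is the set of its maximal consistent sets containing $\phi$. For such a set $s$, \emph{Kuhn's function} is
\[
\lambda(s)=\{\phi\mid\Delta(\phi\vee\psi)\in s\text{ for all }\psi\}.
\]

\begin{fact}[{\cite{Kuhn95}, \cite[Sec.~4]{Fan19}}]\label{fact.lambda}
In any extension of $\sys{M}^\Delta$, the set $\lambda(s)$ is closed under provable implication, and $\Delta\phi\in s$ iff $\phi\in\lambda(s)$ or $\neg\phi\in\lambda(s)$. Given $\Delta\ax{C}$, it is closed under conjunction. Given $\Delta\ax{N}$, it contains $\top$.
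\end{fact}

Finally, for a set $Q$ of variables, a \emph{$Q$-formula} is an $\mathcal{L}(\Delta)$-formula with all its variables in $Q$.

\begin{lemma}\label{lem.change}
Let $\M=\lr{S,N,V}$ and $\M'=\lr{S,N',V}$. Suppose that whenever $N(s)\neq N'(s)$ and $\phi$ is a $Q$-formula, $\phi^\M$ is contingent at $s$ in neither model. Then $\phi^\M=\phi^{\M'}$ for all $Q$-formulas $\phi$.
\end{lemma}

\begin{proof}
By induction on $\phi$. If $\phi^\M=\phi^{\M'}$, the models agree on $\Delta\phi$ wherever $N(s)=N'(s)$, and both make it true elsewhere.
\end{proof}

\section{Systems with a finite axiomatization}\label{sec.finite}

We start with the well-known translation argument, which goes back to~\cite{MR66}.

\begin{proposition}\label{prop.definable}
If $\Gamma$ is finite and $\sys{L}=\sys{E}+\Gamma$ contains $\ax{T}$ or $\ax{Z}$, then $\sys{L}^\Delta$ is finitely axiomatizable.
\end{proposition}

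\begin{proof}
Let $\delta(p)$ be $p\land\Delta p$ in the case of T, and $\Delta p$ in the case of Z. Then $\sys{L}$ proves $\Box p\lra\delta(p)$. Let $\chi^\delta$ result from $\chi$ by replacing $\Box$ with $\delta$ throughout, and put
\[
\Lambda=\sys{E}^\Delta+\{\chi^\delta\mid\chi\in\Gamma\}+(\Delta p\lra\delta(p)\vee\delta(\neg p)).
\]
Clearly $\Lambda\subseteq\sys{L}^\Delta$. Conversely, $\{\chi\mid\chi^\delta\in\Lambda\}$ is a $\Box$-logic including $\Gamma$, so it includes $\sys{L}$. If we write $\phi\in\sys{L}^\Delta$ in terms of $\Box$ and translate back, we therefore get a member of $\Lambda$. By the last axiom, it is equivalent to $\phi$ in $\Lambda$.
\end{proof}

Next, adding D to $\sys{M}$ or $\sys{MN}$ has no effect on contingency.

\begin{proposition}\label{prop.d}
$\sys{MD}^\Delta=\sys{M}^\Delta$ and $\sys{MND}^\Delta=\sys{MN}^\Delta$.
\end{proposition}

\begin{proof}
Let $\lr{S,N}$ be an $(m)$-frame. Fix $s$, and let `contingent' mean contingent at $s$ under $N$. Put $X\in N'(s)$ iff $X$ has no contingent superset, and either $X$ has a contingent subset or $s\in X$.

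Then $N'$ has $(m)$, and it has $(n)$ if $N$ does. If $X$ and $S\setminus X$ were both in $N'(s)$, neither would have a contingent superset. Taking complements, neither would have a contingent subset, so both would contain $s$. Hence $N'$ has $(d)$.

A contingent set clearly remains contingent under $N'$. Conversely, let $X\in N(s)$. By $(m)$, it has no contingent superset. If $X\notin N'(s)$, then $s\notin X$ and $X$ has no contingent subset, so $S\setminus X\in N'(s)$. Thus $N$ and $N'$ make the same sets contingent, and the claim follows from Fact~\ref{fact.fan}.
\end{proof}

In the presence of C, one axiom suffices for 4. For $\sys{K}$ the next result is, up to the choice of axiom, in~\cite{Kuhn95,Zol99}.

\begin{proposition}\label{prop.regular}
Let $\sys{L}$ be $\sys{R}$ or $\sys{K}$. Then $\sys{LD}^\Delta=\sys{L}^\Delta$ and $\sys{LD4}^\Delta=\sys{L4}^\Delta=\sys{L}^\Delta+\Delta4$.
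\end{proposition}

\begin{proof}
First, $\sys{R4}$ proves $\Delta4$. From $\nabla r$ we get $\Diamond(p\vee r)$ and $\Diamond(p\vee\neg r)$. So by~\eqref{eq.basic} the antecedent yields $\Box(p\vee r)$ and $\Box(p\vee\neg r)$, hence $\Box p$ by C and $\Box\Box p$ by 4. Monotonicity and~\eqref{eq.basic} give the consequent.

Now let $\Lambda$ be $\sys{L}^\Delta$ or $\sys{L}^\Delta+\Delta4$. On its maximal consistent sets put $V(p)=|p|$, $R(s)=\{t\mid\lambda(s)\subseteq t\}$, and
\[
N(s)=\begin{cases}
\{X\mid s\in X\}&\text{if }\bot\in\lambda(s),\\
\emptyset&\text{if }\lambda(s)=\emptyset,\\
\{X\mid R(s)\subseteq X\}&\text{otherwise.}
\end{cases}
\]
In the first case $s$ contains every $\Delta\phi$, and no set is contingent at $s$. In the other two, Fact~\ref{fact.lambda} and Lindenbaum's lemma give $|\phi|\in N(s)$ iff $\phi\in\lambda(s)$. So by induction each $\phi$ has truth set $|\phi|$. In the third case $R(s)\neq\emptyset$, and the second case does not arise if $\sys{L}=\sys{K}$. Hence the frame validates $\sys{LD}$.

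It remains to derive $(4)$ from $\Delta4$. This is immediate for $s$ in the first two cases. In the third case $s$ contains some $\nabla\chi$. By $\Delta4$, if $\phi\in\lambda(s)$ then $\Delta(\phi\vee\psi)\in\lambda(s)$ for all $\psi$. Thus $\lambda(s)\subseteq\lambda(t)$ for every $t\in R(s)$. For such $t$, the family $N(t)$ contains $\{t\}$ or $R(t)$, and both sets are included in $R(s)$. So $R(s)\subseteq X$ implies $R(s)\subseteq\Box X$.
\end{proof}

\begin{proposition}\label{prop.finite}
Let $\Sigma\subseteq\{\ax{C},\ax{N},\ax{Z},\ax{D},\ax{T},\ax{B},4,5\}$. If $\Sigma$ contains one of $\ax{C},\ax{Z},\ax{T},\ax{B}$, or contains neither $4$ nor $5$, then $(\sys{M}+\Sigma)^\Delta$ is finitely axiomatizable.
\end{proposition}

\begin{proof}
The three preceding propositions leave two cases. If $\Sigma$ contains C and 5 but none of Z, T, B, the logic is $\sys{K5}$, $\sys{KD5}$, $\sys{K45}$ or $\sys{KD45}$. Finite axiomatizations of their contingency logics are given in~\cite{Zol99}.

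In the other case $\Sigma$ contains B but neither Z nor T. The logic is then normal. Indeed, B gives $\Box\Diamond\top$ and hence N. Its dual $\Diamond\Box p\to p$ gives $\Diamond(\Box p\land\Box q)\to p\land q$, from which B and monotonicity yield C. So the logic is $\sys{KB}$, $\sys{KDB}$, $\sys{KB4}$ or $\sys{S5}$. Adding loops at the dead ends of a Kripke frame affects no $\mathcal{L}(\Delta)$-formula, so $\sys{KDB}^\Delta=\sys{KB}^\Delta$ and $\sys{KB4}^\Delta=\sys{S5}^\Delta$. The former is finitely axiomatized in~\cite{FWD15}, and the latter falls under Prop.~\ref{prop.definable}.
\end{proof}

\section{Systems without a finite axiomatization}\label{sec.infinite}

A formula is \emph{positive} if it is built from variables by $\land,\vee,\Box,\Diamond$, and \emph{negative} if it is built in this way from negated variables. A \emph{positive implication} is a formula $\phi\to\psi$ with $\phi$ and $\psi$ positive. Examples are C, D, T, B, 4, 5 and G. Our aim is the following theorem.

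\begin{theorem}\label{thm.main}
Let $\sys{L}$ be a $\Box$-logic with $\sys{M}\subseteq\sys{L}\subseteq\sys{MD45}$ that contains a positive implication not in $\sys{MD}$. Then no $\Delta$-logic $\Lambda$ with $\sys{L}^\Delta\subseteq\Lambda\subseteq\sys{MD45}^\Delta$ is axiomatizable with finitely many variables.
\end{theorem}

As in the proof for Medvedev's logic in~\cite{MSS79}, we look for frames that refute the logic but cannot be told from frames for it with few variables. We enlarge an arbitrary $(md)$-frame to a frame $\F_n$ in which exchanging the neighborhoods of just two states makes $\sys{MD45}$ valid. There are many such exchanges, and few variables cannot detect all of them. With many variables, on the other hand, the behavior of $\Box$ on the original frame can be recovered.

Fix an $(md)$-frame $\lr{W,N_0}$ and $n\geq2$. Let $I=\{(i,j)\mid1\leq i<j\leq n\}$, with some linear order. For each sign $\eps\in\{+,-\}$, let $U^\eps$ consist of distinct new states
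\[
a_i^\eps,\ b_i^\eps\quad(1\leq i\leq n),\qquad
c_\alpha^\eps,\ e_\alpha^\eps,\ y_\alpha^\eps\quad(\alpha\in I),
\]
and put $S=W\cup U^+\cup U^-$. For $\alpha=(i,j)$, let $\A_\alpha^\eps$ be the family of those $X\subseteq S$ that satisfy at least two of the three conditions
\[
c_\alpha^\eps\in X,\qquad e_\alpha^\eps\in X,\qquad\{a_i^\eps,a_j^\eps\}\subseteq X.
\]
Two facts are immediate.
\begin{itemize}
\item[(A1)] $\A_\alpha^\eps$ is closed under supersets, contains $\{c_\alpha^\eps,e_\alpha^\eps\}$, and has no two disjoint members.
\item[(A2)] Neither $X$ nor $S\setminus X$ is in $\A_\alpha^\eps$ iff $X$ contains exactly one of $c_\alpha^\eps,e_\alpha^\eps$ and exactly one of $a_i^\eps,a_j^\eps$.
\end{itemize}
Let $Y$ be the set of all states $y_\alpha^\eps$, and put
\[
Y(X)=\{y_\alpha^\eps\mid X\in\A_\alpha^\eps\}.
\]
The \emph{score} of $X$ is the sequence $\sigma(X)\in\{0,1,2\}^I$ whose entry at $\alpha$ is the size of $Y(X)\cap\{y_\alpha^+,y_\alpha^-\}$. Write $\mathbf{1}$ and $\mathbf{2}$ for the constant sequences. Call $X$ \emph{high}, \emph{balanced} or \emph{low} according as $\sigma(X)$ is lexicographically greater than, equal to, or less than $\mathbf{1}$.

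\begin{definition}\label{def.frame}
The frame $\F_n=\lr{S,N}$ is given as follows.
\begin{itemize}
\item $N(a_i^\eps)=N(b_i^\eps)=\{X\mid\{a_i^\eps,b_i^\eps\}\subseteq X\}$.
\item $N(c_\alpha^\eps)=N(e_\alpha^\eps)=N(y_\alpha^\eps)=\A_\alpha^\eps$.
\item For $w\in W$, $X\in N(w)$ iff $X$ is high, or $X$ is balanced and at least one of the following holds:
\begin{itemize}
\item[(a)] $Y(X)\subseteq X$ and $X\cap W\in N_0(w)$;
\item[(b)] $w\in X$ and $X$ meets $Y\setminus Y(X)$.
\end{itemize}
\end{itemize}
For $\alpha\in I$, the frame $\F_n^\alpha$ results from $\F_n$ by assigning $\A_\alpha^-$ to $y_\alpha^+$ and $\A_\alpha^+$ to $y_\alpha^-$. All other states keep their neighborhoods, and the meaning of $Y(X)$ and $\sigma(X)$ is unchanged.
\end{definition}

\begin{lemma}\label{lem.md}
$\F_n$ and all $\F_n^\alpha$ are $(md)$-frames.
\end{lemma}

\begin{proof}
By (A1), only the states $w\in W$ need attention. For $(m)$, let $X\in N(w)$ and $X\subseteq X'$. Then $Y(X)\subseteq Y(X')$, so $\sigma(X)\leq\sigma(X')$ entrywise. If $X'$ is high, we are done. Otherwise both sets are balanced and $Y(X)=Y(X')$, so each of (a) and (b) passes from $X$ to $X'$.

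For $(d)$, suppose that $X$ and $S\setminus X$ are both in $N(w)$. By (A1), $Y(X)$ and $Y(S\setminus X)$ are disjoint, so $\sigma(S\setminus X)\leq\mathbf{2}-\sigma(X)$ entrywise. If one of the two sets were high, the other would thus be low. Hence both are balanced, and $Y(S\setminus X)=Y\setminus Y(X)$. They do not both satisfy (a), as $N_0$ has $(d)$. They do not both satisfy (b), as only one contains $w$. So, say, $X$ satisfies (a) and $S\setminus X$ satisfies (b). But then $Y(X)$ is included in $X$ and meets $S\setminus X$, a contradiction.
\end{proof}

\begin{lemma}\label{lem.exchange}
Every $\F_n^\alpha$ validates $\sys{MD45}$.
\end{lemma}

\begin{proof}
We verify $(4)$ and $(5)$, computing $\Box X$ in $\F_n^\alpha$. Each $s\notin W$ has a neighborhood, of the form $\{a_i^\eps,b_i^\eps\}$ or $\{c_\beta^\eps,e_\beta^\eps\}$, whose members have the same neighborhoods as $s$. This set is included in $\Box X$ if $s\in\Box X$, and in $S\setminus\Box X$ otherwise. So both conditions hold at $s$. Applying them at the states $c_\beta^\eps$ and using (A1), we obtain
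\begin{equation}\label{eq.Y}
Y(\Box X)=Y(X),\qquad Y(S\setminus\Box X)=Y\setminus Y(X).
\end{equation}
Hence $\sigma(\Box X)=\sigma(X)$ and $\sigma(S\setminus\Box X)=\mathbf{2}-\sigma(X)$.

Now let $w\in W$. If $X$ is high, so is $\Box X$, and both are in $N(w)$. If $X$ is low, then $X\notin N(w)$, while $S\setminus\Box X$ is high and so belongs to $N(w)$.

Suppose that $X$ is balanced, so that $\Box X$ and $S\setminus\Box X$ are balanced too. Let $\eps$ be the sign with $y_\alpha^\eps\in Y(X)$ and $y_\alpha^{-\eps}\notin Y(X)$. Because of the exchange,
\[
y_\alpha^{-\eps}\in\Box X\qquad\text{and}\qquad y_\alpha^\eps\in S\setminus\Box X.
\]
By~\eqref{eq.Y}, each of $\Box X$ and $S\setminus\Box X$ therefore satisfies the second half of (b). So whichever of them contains $w$ belongs to $N(w)$. This is what $(4)$ and $(5)$ require.
\end{proof}

\begin{lemma}\label{lem.few}
Let $Q$ be a set of $k$ variables and $n>16^k$. For every valuation $V$ on $S$ there is $\alpha\in I$ such that each $Q$-formula has the same truth set in $\lr{\F_n,V}$ and $\lr{\F_n^\alpha,V}$. Consequently, $\F_n$ validates all $Q$-formulas in $\sys{MD45}^\Delta$.
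\end{lemma}

\begin{proof}
There are $16^k$ ways to evaluate the variables in $Q$ at the four states $a_i^+,b_i^+,a_i^-,b_i^-$. So for some $\alpha=(i,j)\in I$ and both signs $\eps$, the states $a_i^\eps,a_j^\eps$ agree on $Q$, and so do $b_i^\eps,b_j^\eps$. For any $h$, the formula $\Delta\chi$ is true at $a_h^\eps$, and likewise at $b_h^\eps$, iff these two states agree on $\chi$. By induction, the agreement extends to all $Q$-formulas in $\lr{\F_n,V}$. By (A2), the truth set of a $Q$-formula is then contingent at $y_\alpha^+$ or $y_\alpha^-$ in neither frame. Now apply Lemmas~\ref{lem.change} and~\ref{lem.exchange}.
\end{proof}

We turn to what can be said about $\F_n$ with many variables.

\begin{lemma}\label{lem.witness}
There are finitely many sets $H_1,\dots,H_m\subseteq S$ such that the following hold in $\F_n$ for each sign $\eps$ and each $X\supseteq U^\eps$.
\begin{itemize}
\item[(i)] If $s\in U^\eps$, then $X\in N(s)$ and some $X\cap H_l$ is contingent at $s$.
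\item[(ii)] If $w\in W$ and $X\cap W\in N_0(w)$, then $X\in N(w)$.
\item[(iii)] If $w\in W$ and $W\setminus X\notin N_0(w)$, then some $X\cap H_l$ is contingent at $w$.
\end{itemize}
\end{lemma}

\begin{proof}
For both signs, take all sets $\{a_i^\eps\}$, all sets $\{c_{(i,j)}^\eps,a_i^\eps\}$, and
\[
H^\eps=W\cup\bigl(U^\eps\setminus\{e_{(1,2)}^\eps,a_2^\eps\}\bigr).
\]

(i) Clearly $U^\eps\in N(s)$. The set $\{a_i^\eps\}$ is contingent at $a_i^\eps$ and $b_i^\eps$. By (A2), $\{c_{(i,j)}^\eps,a_i^\eps\}$ is contingent at the three states of $U^\eps$ with index $(i,j)$.

(ii) The set $X_1=U^\eps\cup(X\cap W)$ has $Y(X_1)=Y\cap U^\eps$. So it is balanced and satisfies (a). As $X_1\subseteq X$, the claim follows by $(m)$.

(iii) Let $X_0=X\cap H^\eps$. It belongs to no $\A_\beta^{-\eps}$, nor to $\A_{(1,2)}^\eps$. So it is low, and $X_0\notin N(w)$. Its complement is
\[
S\setminus X_0=U^{-\eps}\cup\{e_{(1,2)}^\eps,a_2^\eps\}\cup(W\setminus X),
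\]
which belongs to every $\A_\beta^{-\eps}$ and to no $\A_\beta^\eps$. This set is therefore balanced. It fails (a) because $W\setminus X\notin N_0(w)$, and it fails (b) because it is disjoint from $Y\cap U^\eps$. Hence $X_0$ is contingent at $w$.
\end{proof}

The next translation gives sufficient conditions for necessity and possibility in terms of $\Delta$. It is a finite relative of Kuhn's function and of the almost-definability schema of~\cite{FWD15}.

\begin{definition}
Let $r_1,\dots,r_m$ be fresh variables. For a positive or negative formula $\chi$, define $\chi^\circ\in\mathcal{L}(\Delta)$ by recursion on its construction. The translation fixes variables and negated variables, commutes with $\land$ and $\vee$, and has
\[
(\Diamond\chi)^\circ=\bigvee_{l=1}^m\nabla(\chi^\circ\land r_l),\qquad
(\Box\chi)^\circ=\Delta\chi^\circ\land\bigvee_{l=1}^m\nabla(\chi^\circ\land r_l).
\]
\end{definition}

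By~\eqref{eq.basic}, $\sys{M}$ proves $(\Diamond\chi)^\circ\to\Diamond\chi^\circ$ and $(\Box\chi)^\circ\to\Box\chi^\circ$. So by induction and monotonicity,
\begin{equation}\label{eq.lower}
\chi^\circ\to\chi\ \in\ \sys{M}.
\end{equation}
On $\F_n$, the translation is nevertheless true wherever $\chi$ was true in the original frame.

\begin{lemma}\label{lem.many}
Let $\M_0=\lr{W,N_0,V_0}$. Let $\M=\lr{\F_n,V}$, where $V(r_l)=H_l$ for $1\leq l\leq m$, and $V(p)=U^+\cup V_0(p)$ for all other variables. If $\chi$ contains none of the $r_l$, then
\[
U^\eps\cup\chi^{\M_0}\subseteq(\chi^\circ)^\M,
\]
where $\eps=+$ if $\chi$ is positive and $\eps=-$ if $\chi$ is negative.
\end{lemma}

\begin{proof}
By induction on $\chi$. Variables, negated variables, $\land$ and $\vee$ are immediate. Assume the claim for $\chi$, and put $X=(\chi^\circ)^\M$. By Lemma~\ref{lem.witness}(i), $(\Diamond\chi)^\circ$ and $(\Box\chi)^\circ$ hold throughout $U^\eps$.

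Suppose $\M_0,w\vDash\Diamond\chi$, that is, $W\setminus\chi^{\M_0}\notin N_0(w)$. By $(m)$, also $W\setminus X\notin N_0(w)$. So $(\Diamond\chi)^\circ$ holds at $w$ by (iii).

Suppose $\M_0,w\vDash\Box\chi$. Then $X\cap W\in N_0(w)$ by $(m)$, so $\Delta\chi^\circ$ holds at $w$ by (ii). By $(d)$ we also have $\M_0,w\vDash\Diamond\chi$, and the previous case supplies the second conjunct of $(\Box\chi)^\circ$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm.main}]
Let $\phi\to\psi$ be a positive implication in $\sys{L}\setminus\sys{MD}$. Pushing the negation inwards turns $\neg\psi$ into an equivalent negative formula $\psi'$. By completeness of $\sys{MD}$, the formula $\phi\land\psi'$ is true at a state $w$ of some $(md)$-model $\M_0=\lr{W,N_0,V_0}$.

Suppose that $\Lambda=\sys{E}^\Delta+\Gamma$, where only $k$ variables occur in $\Gamma$. Build $\F_n$ over $\lr{W,N_0}$ with $n>16^k$. Since $\Gamma\subseteq\sys{MD45}^\Delta$, Lemma~\ref{lem.few} shows that $\F_n$ validates $\Gamma$, and hence $\Lambda$. By~\eqref{eq.lower}, the formula $\neg(\phi^\circ\land(\psi')^\circ)$ belongs to $\sys{L}^\Delta\subseteq\Lambda$. But by Lemma~\ref{lem.many} it is false at $w$ in a model on $\F_n$, a contradiction.
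\end{proof}

\begin{theorem}[Dichotomy]\label{thm.dichotomy}
Let $\sys{L}_0$ be $\sys{M}$ or $\sys{MN}$, let $\Gamma\subseteq\sys{MD45}$ be a set of positive implications, and put $\sys{L}=\sys{L}_0+\Gamma$. If $\Gamma\subseteq\sys{MD}$, then $\sys{L}^\Delta=\sys{L}_0^\Delta$, which is finitely axiomatizable. Otherwise $\sys{L}^\Delta$ is not axiomatizable with finitely many variables.
\end{theorem}

\begin{proof}
The first part follows from Prop.~\ref{prop.d} and Fact~\ref{fact.fan}. The second follows from Thm.~\ref{thm.main}, as $\ax{N}\in\sys{MD45}$.
\end{proof}

For axioms that compare two strings of modalities, the criterion can be read off the strings.

\begin{corollary}\label{cor.strings}
Let $\mu,\mu'$ be nonempty strings of $\Box$ and $\Diamond$ such that $\mu$ ends in $\Box$ or $\mu'$ ends in $\Diamond$. Then $(\sys{M}+(\mu p\to\mu'p))^\Delta$ is finitely axiomatizable iff $\mu'$ results from $\mu$ by changing zero or more boxes into diamonds.
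\end{corollary}

\begin{proof}
In $\sys{MD45}$ we have $\Box p\to\Box\Box p$, $\Box\Box p\to\Diamond\Box p$ and $\Diamond\Box p\to\Box p$. By these implications and their duals, a nonempty string is equivalent to its last symbol. So $\mu p\to\mu'p$ is in $\sys{MD45}$, and it remains to see when it is in $\sys{MD}$.

If $\mu'$ arises as stated, the implication follows from D by monotonicity. If the lengths differ, it fails at $0$ on the natural numbers with the successor relation, when $p$ is true only at the length of $\mu$. In the remaining case the lengths agree, and at some position $t$ the string $\mu$ has $\Diamond$ while $\mu'$ has $\Box$. Take a path that forks at its $t$-th step into two infinite paths, and make $p$ true on just one of the two. The implication fails at the root. Both Kripke frames are serial, so they validate $\sys{MD}$.
\end{proof}

Thus each of 4, 5, G, $\Box\Box p\to\Box p$ and $\Box p\to\Box\Diamond p$, when added to $\sys{M}$, destroys finite axiomatizability of the contingency logic. The proof also shows that 4 and 5 are not in $\sys{MD}$. Combining Thm.~\ref{thm.dichotomy} with Prop.~\ref{prop.finite}, we obtain the classification.

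\begin{theorem}\label{thm.classification}
Let $\Sigma\subseteq\{\ax{C},\ax{N},\ax{Z},\ax{D},\ax{T},\ax{B},4,5\}$. Then $(\sys{M}+\Sigma)^\Delta$ is finitely axiomatizable iff $\Sigma$ contains one of $\ax{C},\ax{Z},\ax{T},\ax{B}$, or contains neither $4$ nor $5$. The exceptions are the contingency logics of
\[
\sys{M4},\ \ \sys{MN4},\ \ \sys{MD4},\ \ \sys{MND4},\ \ \sys{M5},\ \ \sys{MD5},\ \ \sys{M45},\ \ \sys{MD45},
\]
none of which is axiomatizable with finitely many variables.
\end{theorem}

\begin{remark}\label{rem.rules}\
\begin{enumerate}
\item The upper bound $\sys{MD45}$ cannot simply be omitted from Thms.~\ref{thm.main} and~\ref{thm.dichotomy}. Both C and T are positive implications outside $\sys{MD}$, yet $\sys{R}^\Delta$ and $\sys{MT}^\Delta$ are finitely axiomatizable.
\item Thm.~\ref{thm.main} still holds if an axiomatization may use finitely many further schematic rules, provided that they preserve truth at all states in every model on a frame for $\sys{MD45}$. Include their variables in $Q$. By Lemma~\ref{lem.few}, the rules then preserve truth at all states in every model on $\F_n$. So do their substitution instances, since a substitution amounts to a change of valuation.
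\end{enumerate}
\end{remark}

\section{Systems obtained by iterating $\lambda$}\label{sec.m4}

Although $\sys{M4}^\Delta$ needs infinitely many axioms, they can be described simply. The axiom $\Delta$M and the function $\lambda$ both rest on the consequences $\Delta(\phi\vee\psi)$ of $\Box\phi$. In the presence of 4, every provable consequence of $\Box\phi$ is necessary when $\Box\phi$ holds, so the process can be repeated.

\begin{definition}
For $\phi\in\mathcal{L}(\Delta)$, let $\Theta(\phi)$ be the least set such that, for all $\psi\in\mathcal{L}(\Delta)$,
\begin{itemize}
\item $\Delta(\phi\vee\psi)\in\Theta(\phi)$;
\item if $\theta,\theta'\in\Theta(\phi)$, then $\theta\land\theta'\in\Theta(\phi)$ and $\Delta(\theta\vee\psi)\in\Theta(\phi)$.
\end{itemize}
Let $\Delta\ax{M}^\omega$ be the set of all formulas $\Delta\phi\to\theta\vee\theta'$ with $\theta\in\Theta(\phi)$ and $\theta'\in\Theta(\neg\phi)$. For a maximal consistent set $s$, put
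\[
\lambda^\omega(s)=\{\phi\mid\Theta(\phi)\subseteq s\}.
\]
\end{definition}

Without the second clause for $\Theta$, we would get back $\Delta$M and $\lambda$.

\begin{lemma}\label{lem.omega}
In any $\Delta$-logic including $\Delta\ax{M}^\omega$, the following hold.
\begin{itemize}
\item[(i)] If $\vdash\phi\to\phi'$, then every member of $\Theta(\phi')$ is provably equivalent to a member of $\Theta(\phi)$. Hence $\lambda^\omega(s)$ is closed under provable implication.
\item[(ii)] $\Delta\phi\in s$ iff $\phi\in\lambda^\omega(s)$ or $\neg\phi\in\lambda^\omega(s)$.
\item[(iii)] If $\phi\in\lambda^\omega(s)$, then $\Theta(\phi)\subseteq\lambda^\omega(s)$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) By induction on $\Theta(\phi')$. The formula $\Delta(\phi'\vee\psi)$ is equivalent to $\Delta(\phi\vee(\phi'\vee\psi))$, and both closure operations respect equivalence.

(ii) If neither formula is in $\lambda^\omega(s)$, then $s$ omits some $\theta\in\Theta(\phi)$ and some $\theta'\in\Theta(\neg\phi)$. By $\Delta\ax{M}^\omega$, it omits $\Delta\phi$. Conversely, both $\Delta(\phi\vee\phi)\in\Theta(\phi)$ and $\Delta(\neg\phi\vee\neg\phi)\in\Theta(\neg\phi)$ are equivalent to $\Delta\phi$.

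(iii) If $\theta\in\Theta(\phi)$, then $\Theta(\phi)$ satisfies both clauses defining $\Theta(\theta)$. So $\Theta(\theta)\subseteq\Theta(\phi)\subseteq s$.
\end{proof}

\begin{theorem}\label{thm.m4}
$\sys{M4}^\Delta=\sys{E}^\Delta+\Delta\ax{M}^\omega$ and $\sys{MN4}^\Delta=\sys{E}^\Delta+\Delta\ax{M}^\omega+\Delta\ax{N}$. These systems are strongly complete for the $(m4)$-frames and the $(mn4)$-frames, respectively.
\end{theorem}

\begin{proof}
For soundness it suffices that $\sys{M4}$ proves $\Box\phi\to\theta$ for all $\theta\in\Theta(\phi)$. The base case is~\eqref{eq.basic}, and conjunction is trivial. From $\Box\phi\to\theta$, monotonicity and 4 give $\Box\phi\to\Box\theta$, and hence $\Box\phi\to\Delta(\theta\vee\psi)$.

For completeness, take the maximal consistent sets of either system, with $V(p)=|p|$ and
\[
N(s)=\{X\mid\phi\in\lambda^\omega(s)\text{ for every }\phi\text{ with }X\subseteq|\phi|\}.
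\]
This function has $(m)$. By Lemma~\ref{lem.omega}(i), $|\phi|\in N(s)$ iff $\phi\in\lambda^\omega(s)$. So by (ii) and induction, every $\phi$ has truth set $|\phi|$.

To verify $(4)$, let $X\in N(s)$ and $\Box X\subseteq|\chi|$. We must show $\chi\in\lambda^\omega(s)$. By definition, $\Box X$ consists of the maximal consistent sets that include $\Theta(\phi)$ for every $\phi$ with $X\subseteq|\phi|$. By Lindenbaum's lemma there are $h\geq1$, formulas $\phi_1,\dots,\phi_h$ with $X\subseteq|\phi_i|$, and $\theta_i\in\Theta(\phi_i)$ such that
\[
\vdash\theta_1\land\dots\land\theta_h\to\chi.
\]
Put $\phi=\phi_1\land\dots\land\phi_h$. Then $X\subseteq|\phi|$, so $\phi\in\lambda^\omega(s)$. By (i), $\theta_1\land\dots\land\theta_h$ is equivalent to some $\theta\in\Theta(\phi)$. By (iii), $\theta\in\lambda^\omega(s)$, and by (i) again, $\chi\in\lambda^\omega(s)$.

Finally, given $\Delta$N, an induction shows that all members of $\Theta(\top)$ are theorems. So $\top\in\lambda^\omega(s)$, and the frame has $(n)$. Thus every consistent set is satisfied on a frame of the required kind. These frames validate $\sys{M4}$ and $\sys{MN4}$ respectively, so the two equations follow.
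\end{proof}

\section{Reflection: does normality help?}\label{sec.normal}

All the exceptions in Thm.~\ref{thm.classification} lack C, and the definition of $\Theta$ suggests why. Without C, the necessity of a long conjunction does not follow from that of its conjuncts. One might therefore hope that finite axiomatizability always passes from a \emph{normal} logic to its contingency logic. This fails for $\sys{KG}$, the logic of \emph{convergent} Kripke frames, in which any two successors of a state have a common successor.

\begin{theorem}\label{thm.geach}
If $\sys{KG}\subseteq\sys{L}\subseteq\sys{KDG}$, then $\sys{L}^\Delta$ is not axiomatizable with finitely many variables.
\end{theorem}

\begin{proof}
For $n\geq3$, let $\pi_i=p_i$ for $1\leq i<n$, and $\pi_n=\neg(p_1\land\dots\land p_{n-1})$. Put $\beta_i=\Delta\pi_i\land\nabla(\pi_i\land q_i)$ and
\[
\gamma_n\ =\ \bigwedge_{i=1}^n\nabla\beta_i\to\Delta\bigwedge_{i=1}^n\Delta\pi_i.
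\]
We check that $\sys{KG}$ proves $\gamma_n$. By~\eqref{eq.basic}, $\beta_i$ implies $\Box\pi_i$. So $\nabla\beta_i$ implies $\Diamond\Box\pi_i$, and hence $\Box\Diamond\pi_i$. The antecedent thus yields $\Box\bigwedge_i\Diamond\pi_i$. As the $\pi_i$ are jointly inconsistent, $\bigwedge_i\Diamond\pi_i$ implies $\neg\bigwedge_i\Delta\pi_i$ in $\sys{K}$. So we get $\Box\neg\bigwedge_i\Delta\pi_i$, and the consequent follows.

Consider the Kripke frame on $x,y_0,\dots,y_n,z_1,\dots,z_n,t$ with
\[
R(x)=\{y_0,\dots,y_n\},\qquad R(y_i)=\{z_j\mid j\neq i\}\quad(1\leq i\leq n),
\]
in which $y_0$, $t$ and each $z_j$ have $t$ as their only successor. Let $V(p_i)=R(y_i)$ for $i<n$, and let $V(q_i)$ be a one-element subset of $R(y_i)$ for $i\leq n$. Then $\pi_i$ holds at $z_j$ iff $j\neq i$. Each $\beta_i$ is true at $y_i$ and false at $y_0$. Moreover, $\bigwedge_i\Delta\pi_i$ is true at $y_0$ and false at $y_1$, where $\pi_2$ is contingent. So $\gamma_n$ fails at $x$.

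Now let $Q$ be a set of $k$ variables, let $n>2^k$, and take any valuation. Two distinct states $z_i,z_j$ agree on $Q$. They agree on all $Q$-formulas, since nothing is contingent at either. By Lemma~\ref{lem.change}, changing $R(y_0)$ to $\{z_i,z_j\}$ affects no $Q$-formula. The new frame is serial. It is also convergent, since the sets $R(y_0),\dots,R(y_n)$ now meet pairwise and all $z_h$ see $t$. So the original frame validates all $Q$-formulas in $\sys{L}^\Delta$ while refuting $\gamma_n$.
\end{proof}

For normal logics there can be no effective analogue of Thm.~\ref{thm.dichotomy}. We derive this from a case of Chagrov's theorem on tabular logics~\cite{Cha02}; see also~\cite[Thm.~7]{WZ07} and~\cite[Thm.~4.2, Ex.~3.4]{Tak25}.

\begin{fact}\label{fact.chagrov}
It is undecidable, given $\phi\in\mathcal{L}(\Box)$, whether $\sys{K}+\phi=\sys{K}+\Box\bot$.
\end{fact}

\begin{theorem}\label{thm.undecidable}
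It is undecidable, given $\psi\in\mathcal{L}(\Box)$, whether $(\sys{K}+\psi)^\Delta$ is finitely axiomatizable. The same holds for axiomatizability with finitely many variables.
\end{theorem}

\begin{proof}
We have $\phi\in\sys{K}+\Box\bot$ iff $\phi$ is valid at a dead end, which is decidable. So by Fact~\ref{fact.chagrov} it is undecidable, for $\phi$ valid at a dead end, whether $\Box\bot\in\sys{K}+\phi$. Fix such a $\phi$.

Put $o=\Diamond\Box\bot$ and $\eta=o\land\Diamond o$. Let $\chi^o$ be the relativization of $\chi$ to $o$: it fixes variables, commutes with the Boolean connectives, and has $(\Box\chi)^o=\Box(o\to\chi^o)$. Let $\sys{L}$ extend $\sys{K}$ by the conjunction of
\[
o\to\phi^o,\qquad
\Diamond\top\to\Diamond\eta\vee\Diamond\Diamond\eta\vee\Diamond\Diamond\Diamond\eta,\qquad
\nabla\nabla p\to o.
\]

\emph{Case 1: $\Box\bot\in\sys{K}+\phi$.} The set $\{\chi\mid o\to\chi^o\in\sys{L}\}$ is a normal logic containing $\phi$, so it contains $\Box\bot$. This means that $\neg\eta\in\sys{L}$. By the second axiom $\Box\bot\in\sys{L}$, and so $\ax{Z}\in\sys{L}$. By Prop.~\ref{prop.definable}, $\sys{L}^\Delta$ is finitely axiomatizable.

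\emph{Case 2: $\Box\bot\notin\sys{K}+\phi$.} We show that $\sys{L}^\Delta$ is not axiomatizable with finitely many variables. For $n\geq3$ it contains
\[
\delta_n\ =\ \nabla\nabla r_1\to\nabla(\Delta r_1\land\dots\land\Delta r_n).
\]
Indeed, the antecedent gives $\Diamond\neg\Delta r_1$. By the third axiom it also gives $\Diamond\Box\bot$, and hence $\Diamond\bigwedge_i\Delta r_i$.

The canonical Kripke model $\lr{W,R_0,V_0}$ of $\sys{K}+\phi$ has a state $u$ with a successor. Add new states $x$, $t$, $z_i$ $(1\leq i\leq n)$ and $y_{ij}$ $(1\leq i<j\leq n)$, and define a Kripke frame $\mathcal{G}$ by
\[
\begin{array}{lll}
R(x)=\{y_{ij}\mid i<j\},&R(y_{ij})=\{z_i,z_j\},&R(z_i)=\{u\},\\[2pt]
R(t)=\emptyset,&R(w)=R_0(w)\cup\{t,z_1\}&\text{for }w\in W.
\end{array}
\]
Let $\mathcal{G}^{ij}$ result from $\mathcal{G}$ by making $y_{ij}$ a dead end. Call a set $X$ \emph{admissible} if $X\cap W$ is a truth set of the canonical model. In all these frames, the admissible sets are closed under the Boolean operations and $\Box$. So the formulas true at all states under all admissible valuations form a logic, in either language.

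Each $\mathcal{G}^{ij}$ validates $\sys{L}$ under admissible valuations. Its dead ends are $t$ and $y_{ij}$, so $o$ holds exactly on $W\cup\{x\}$. The subframe on this set is $\lr{W,R_0}$ together with an isolated dead end, which gives the first axiom. The second holds because $\eta$ is true at $u$, and every state with a successor reaches $u$ in one, two or three steps. For the third, a state outside $W\cup\{x\}$ either has at most one successor or sees only states $z_h$, where $\nabla p$ is false. Either way, $\nabla\nabla p$ is false there.

Let $Q$ be a set of $k$ variables and $n>2^k$. Under any admissible valuation on $\mathcal{G}$, some $z_i,z_j$ with $i<j$ agree on $Q$, and hence on all $Q$-formulas. By Lemma~\ref{lem.change}, passing to $\mathcal{G}^{ij}$ affects no $Q$-formula. So all $Q$-formulas in $\sys{L}^\Delta$ hold in $\mathcal{G}$ under admissible valuations. But under the admissible valuation $V(r_i)=\{z_i\}$, the formula $\nabla r_1$ is true at $y_{12}$ and false at $y_{23}$, while $\bigwedge_i\Delta r_i$ is false at all successors of $x$. Thus $\delta_n$ fails at $x$, and it is not derivable from the $Q$-formulas in $\sys{L}^\Delta$.
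\end{proof}

\section{Concluding Discussions}\label{sec.concl}

We have seen that finite axiomatizability can be lost in passing from necessity to contingency. For extensions of $\sys{M}$ or $\sys{MN}$ by positive implications from $\sys{MD45}$, it is lost as soon as the contingency logic changes at all. So within this family, the systems $\sys{M}^\Delta$ and $\sys{MN}^\Delta$ of~\cite{Fan19} are the only finitely axiomatizable ones. If $\Box$ is read as belief, the result concerns an introspective agent whose beliefs are closed under consequence but need not be closed under conjunction. Her logic of belief has a few simple axioms, while her logic of having an opinion needs infinitely many variables.

Some questions remain. Thm.~\ref{thm.m4} axiomatizes two of the eight exceptional systems, and we have not given explicit axioms for the other six or for $\sys{KG}^\Delta$. Remark~\ref{rem.rules} excludes finite systems whose additional rules are sound on models, but it does not cover rules that merely preserve theoremhood. Finally, Thm.~\ref{thm.undecidable} leaves room for classifications within restricted families of normal logics, such as the extensions of $\sys{K}$ by a single axiom $\Diamond^k\Box^lp\to\Box^m\Diamond^np$.

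\end{document}
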